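# Trading Parallel for Sequential Scaling in Lipschitz Shortcut Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortcut policy can spend test-time compute on more inference steps or on more candidates for a verifier. We determine how much expressivity each choice provides when the model is Lipschitz. Actions lie in $[-1,1]^d$, and policies are compared up to 2-Wasserstein distance $\varepsilon\sqrt d$. To $m$ steps of an $L$-Lipschitz model followed by best-of-$N$ selection we assign the capacity $\kappa=m\log(1+L/m)+\log\log(eN)$. For fixed $\varepsilon$, every policy of capacity $\kappa$ can be approximated without a verifier at capacity $\kappa+O(\sqrt\kappa+1)$. This holds in every dimension and for any number of steps, with one exactly self-consistent model. In the worst case, capacity $\kappa-O(1)$ is necessary once $\varepsilon\le 1/32$. The main construction approximates any $K$-Lipschitz image of a Gaussian in the cube by a flow whose velocity is $(1+o(1))\log K$-Lipschitz, without extra coordinates. The results describe the policy class and make no claim about training.

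## 1 Introduction

Offline reinforcement learning (RL) increasingly represents policies by iterative generative models. Espinosa-Dice et al. (2025) introduced SORL, whose policy is a shortcut model (Frans et al., 2025). It can use test-time compute in two ways: *sequential scaling* takes more inference steps, and *parallel scaling* draws $N$ actions and lets a critic choose one.

SORL is motivated by the view that multi-step policies are more expressive than one-step policies. Its theory assumes an $L$-Lipschitz model and bounds the distance to the behavior policy, but it does not quantify expressivity. We ask how large the gain from either kind of scaling can be under that Lipschitz assumption.

For sequential scaling, there is an immediate ceiling: an $m$-step sampler is $(1+L/m)^m$-Lipschitz. It is less clear that the sampler can reach everything below this ceiling. When $m>L$, each step is invertible, whereas a one-step policy can fold and collapse its input. Existing constructions add coordinates, assume an invertible or otherwise regular target, or give no dimension-free control of the Lipschitz constant.

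For parallel scaling, even the ceiling is unclear, because selection by a verifier is discontinuous.

We resolve both questions to leading order, for actions in $[-1,1]^d$ and Wasserstein error $\varepsilon\sqrt d$ with $\varepsilon$ fixed:

1. **Sequential scaling reaches its ceiling.** Every $K$-Lipschitz one-step policy is approximated by an $m$-step sampler with $(1+L/m)^m=K^{1+o(1)}$, uniformly in $m$ and $d$. One exactly self-consistent model works for all $m$.
2. **Parallel scaling is worth at most a factor $O(\log N)$ in the Lipschitz constant**, for any verifier.
3. **Both rates are optimal in the worst case** when $\varepsilon\le1/32$.
4. **The exchange goes one way.** No number of candidates that is independent of $d$ compensates for more than a constant loss of sequential capacity.

## 2 Background

**Notation.** We fix a state and omit it. The action space is $\mathcal A=[-1,1]^d$, and $\operatorname{clip}$ is the projection onto it. We write $\gamma$ for the standard Gaussian on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $T_\#\gamma$ for a pushforward. A *$K$-generator* is a $K$-Lipschitz map $T:\mathbb R^d\to\mathcal A$. Throughout,
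$$0<\varepsilon\le\tfrac12,\qquad q=\log(1/\varepsilon).$$
From here on, the constants $c$, $C$ and those in $O(\cdot)$ are absolute.

**Shortcut Models.** A shortcut model $s(z,t,h)$ defines the $m$-step sampler
$$z_{j+1}=z_j+\tfrac1m\,s\big(z_j,\tfrac jm,\tfrac1m\big),\qquad z_0\sim\gamma .$$
Following Algorithm 1 of Espinosa-Dice et al., we call it *exactly self-consistent* if, for all $z$ and $t+2h\le1$,
$$s(z,t,2h)=\tfrac12s(z,t,h)+\tfrac12s\big(z+h\,s(z,t,h),\,t+h,\,h\big).$$

**Policies and Capacity.** An *$(m,L,N)$-policy* uses a model for which every $s(\cdot,j/m,1/m)$ is $L$-Lipschitz. It draws $N$ independent copies of $\operatorname{clip}(z_m)$ and returns the first that maximizes a measurable verifier $Q$. Its *capacity* is
$$\kappa(m,L,N)=\underbrace{m\log(1+L/m)}_{\text{Sequential}}+\underbrace{\log\log(eN)}_{\text{Parallel}}.$$
The map $z_0\mapsto\operatorname{clip}(z_m)$ is a $(1+L/m)^m$-generator. If $p$ is its output law, a union bound shows that the selected action has a law $\pi\le Np$.

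**Flows.** An *$\ell$-flow* is the time-one map of $\dot z=w(z,t)$, where $w$ is Borel, $w(0,\cdot)$ is bounded, and each $w(\cdot,t)$ is $\ell$-Lipschitz. We call $\ell$ its *length*. By Grönwall's inequality, an $\ell$-flow and its inverse are $e^\ell$-Lipschitz.

Let $\Phi_{t,t+h}$ be the solution map from time $t$ to time $t+h$. Then
$$s(z,t,h)=\frac{\Phi_{t,t+h}(z)-z}{h}\qquad\text{has Lipschitz constant at most}\qquad\frac1h\int_0^h\ell e^{\ell\tau}d\tau=\frac{e^{\ell h}-1}{h}.\tag{1}$$
This model is exactly self-consistent, and all its samplers equal $\Phi_{0,1}$. So an $\ell$-flow is an $m$-step sampler with an $L$-Lipschitz model whenever $m\log(1+L/m)\ge\ell$.

## 3 Converting Between Inference Budgets

This section outlines the two constructions. Appendix B gives the details.

### 3.1 From One Step to Any Number of Steps

**Motivation.** Suppose that we had a spare register initialized to zero. A flow of length 1 could write $T(x)/K$ into it, and a flow of length $\log K$ could magnify it to $T(x)$. However, Gaussian noise occupies every coordinate. Contracting some coordinates to make room would cost a further $\log K$, and would suppress inputs that $T$ needs.

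**Making Room.** We instead hide the digits of one coordinate in $J$ others, storing each digit near its own scale. This changes distances little, and it lets us erase the original coordinate to high precision. A continuous map cannot always extract digits correctly, so a small fraction of the erasures fail. The failures form a sparse vector, and we place the register in a subspace that is far from all sparse vectors.

> **Algorithm 1: A flow that imitates a $K$-generator $T$** (input digits in base $B$)
>
> 1. Free a register of order $d/J$ coordinates. *Length $O(\log B)$.*
> 2. Write into it a scaled-down encoding of $T(x)$, at accuracy $O(\varepsilon)$. *Length 1.*
> 3. Magnify the register. *Length $\log K+O(\log B)$.*
> 4. Contract the other coordinates and unpack the register. *Length $O(\log B+Jq)$.*

The input must be kept to precision about $1/K$, which requires $J\log B\approx\log K$. Balancing $\log B$ against $Jq$ leaves an overhead of order $\sqrt{q\log K}+q$.

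### 3.2 Removing the Verifier

We first replace selection by a reweighting whose logarithm is Lipschitz. We sample the reweighted law by a race among rotated and rescaled copies of one noise vector. The winner usually has a clear lead, so small changes of the noise do not alter it. The randomness of the race is read from the noise vector itself.

## 4 Theoretical Analysis: The Exchange Rate

The question we answer is:

> *How much sequential capacity does it take to reproduce a given test-time scaled policy?*

**Theorem 1 (Sequential Scaling).** Let $d\ge1$ and $K\ge1$, and let $T$ be a $K$-generator. There is a flow $\Phi$ on $\mathbb R^d$ of length
$$\ell=\underbrace{\log K}_{\text{Magnification}}+\underbrace{C\big(\sqrt{q\log K}+q\big)}_{\text{Overhead}}$$
such that $W_2(\Phi_\#\gamma,T_\#\gamma)\le\varepsilon\sqrt d$. If $d\ge C\big(1+\sqrt{(\log K)/q}\big)$, the flow can be chosen so that
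$$\mathbb E_{x\sim\gamma}\|\Phi(x)-T(x)\|^2\le\varepsilon^2d .$$

**Theorem 2 (Parallel Scaling).** Let $d,K,N\ge1$, let $T$ be a $K$-generator, and let $\pi\le N\,T_\#\gamma$ be a probability measure. There is a $K'$-generator $T'$ with
$$W_2(T'_\#\gamma,\pi)\le\varepsilon\sqrt d,\qquad K'\le C\varepsilon^{-8}K\log(eN).$$

**Corollary 3 (Exchange Rate).** Let $\pi$ be an $(m,L,N)$-policy, and put $\kappa=\kappa(m,L,N)$. Whenever
$$\kappa(m',L',1)\ge\kappa+C\big(\sqrt{q\kappa}+q\big),$$
some $(m',L',1)$-policy is within $W_2$-distance $\varepsilon\sqrt d$ of $\pi$. One exactly self-consistent model works for all such pairs $(m',L')$.

*Proof.* Apply Theorem 2 with $K=(1+L/m)^m$ and accuracy $\varepsilon/2$. This gives $\log K'\le\kappa+O(q)$. Then apply Theorem 1 with accuracy $\varepsilon/2$, and use (1). Clipping does not increase the distance to $\pi$. ∎

**Amplification and Expressivity.** The factor $(1+Lh)^{1/h}$ governs error propagation in the explicit regularization bound of Espinosa-Dice et al. Theorem 1 shows that the same factor also describes what the sampler can represent, up to a power $1+o(1)$ at fixed $\varepsilon$.

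**The Cost of Self-Consistency.** An exactly self-consistent model that is $L$-Lipschitz at every dyadic step size produces only images of $(1+L)$-generators, as its one-step sampler shows. Conversely, $(e^{\ell h}-1)/h\le e^\ell-1$. At fixed $\varepsilon$, such models therefore approximate the image of every $L^{1-o(1)}$-generator.

**The Cost of Invertibility.** At fixed $\varepsilon$, both $\Phi$ and $\Phi^{-1}$ are $K^{1+o(1)}$-Lipschitz, uniformly in $d$. The map $T$ need not be injective or differentiable, and its output need not have a density.

## 5 Lower Bounds

**Theorem 4 (Optimality).** Fix $m,N\ge1$ and $L>0$.

**(a)** For some $d$, there is an $(m,L,N)$-policy with a 1-Lipschitz verifier such that every $(m',L',1)$-policy within $W_2$-distance $\sqrt d/32$ of it has
$$\kappa(m',L',1)\ge\kappa(m,L,N)-C.$$

**(b)** For every $N'$, there are a dimension $d$ and an $(m,L,1)$-policy such that every $(m',L',N')$-policy within $W_2$-distance $\sqrt d/32$ of it has
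$$\kappa(m',L',1)\ge\kappa(m,L,1)-C.$$

**(c)** In every dimension, an $\ell$-flow $\Phi$ with $W_2(\Phi_\#\gamma,\delta_0)\le\varepsilon\sqrt d$ has $\ell\ge q$.

**Q: Can the exchange rate be improved?**

*Only in its lower-order terms.* Part (a) shows that both terms of $\kappa$ have the right coefficient. Its proof applies to any $K'$-generator, so the product $K\log(eN)$ in Theorem 2 is also optimal. Part (c) shows that the term of order $q$ in Theorem 1 is needed.

**Q: Can more candidates replace more steps?**

*Not uniformly in the dimension.* Part (b) holds for every $N'$. In the other direction, fix $m$, $\varepsilon$ and the per-step constant $\beta=L/m$, and let $N\to\infty$. By Corollary 3, a verifier-free sampler with the same per-step constant needs only $(1+o(1))\log\log N/\log(1+\beta)$ steps.

## 6 Related Work

**Flows With Controlled Lipschitz Constants.** The closest result to Theorem 1 that we know is due to Tsimpos et al. (2025). They reparametrize the straight-line interpolation of a transport map and obtain a logarithmic Lipschitz constant. This requires the interpolation to remain invertible, as it does for regular optimal transport maps. Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps. Lee et al. (2021) obtain well-conditioned flows for log-concave targets with Gaussian padding. Iske and Schönlieb (2026) obtain bi-Lipschitz approximations whose constants come from the regularity of a diffusion score. Theorem 1 uses only the Lipschitz constant of some generator of the target.

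**Approximating Non-Invertible Maps.** Brenier and Gangbo (2003) approximate maps by diffeomorphisms in $L^p$. Dupont et al. (2019), Zhang et al. (2020), and Rouhvarzi and Kratsios (2025) avoid the invertibility constraint by adding coordinates. The spare register in Section 3.1 is this augmentation idea. Koehler et al. (2021) separate invertible from general generators in terms of network size and depth, which we do not bound.

**Multimodality and Selection.** Tanielian et al. (2020), Salmona et al. (2022), and Issenhuth et al. (2023) use Gaussian isoperimetry to limit Lipschitz generators of multimodal laws. Theorem 4(a) applies their method to a code selected by a verifier. Divergence bounds for best-of-$N$ are well known (Beirami et al., 2024), and Gui et al. (2024) train models to imitate best-of-$N$. Theorem 2 bounds the Lipschitz constant that imitation requires.

**Techniques.** We use several established devices:

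- additive coupling layers (Dinh et al., 2015);
- erasure by means of a copy (Bennett, 1973);
- trading digits for dimensions (Bailey and Telgarsky, 2018);
- spread subspaces (Kashin, 1977);
- ball carving (Charikar et al., 1998);
- exponential races (Li and El Gamal, 2018).

## 7 Discussion

At fixed per-coordinate accuracy, the quantity $m\log(1+L/m)+\log\log(eN)$ gives the worst-case sequential capacity needed to reproduce a test-time scaled policy, to leading order. Invertibility and exact self-consistency affect only lower-order terms. It remains open whether the term $\sqrt{q\log K}$ can be removed, and whether a practical training objective can find flows this short.

## A Limitations

The constructions establish existence at a fixed state. They do not bound network size. Their velocity need not be the flow matching drift of the linear interpolant, so they need not have small flow matching loss.

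The error $\varepsilon\sqrt d$ is a root-mean-square error per coordinate. An unnormalized guarantee requires replacing $\varepsilon$ by $\varepsilon/\sqrt d$. The lower bounds in Theorem 4(a) and (b) are worst cases over the dimension and the policy.

## B Proofs

Besides Hoeffding's inequality and Kantorovich duality, we use the following results.

- **Kirszbraun (1934).** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Kashin (1977).** There is $c_0\in(0,1]$ such that every $\mathbb R^n$ has a subspace of dimension $\lceil n/2\rceil$ on which $\|w\|_1\ge c_0\sqrt n\,\|w\|$.
- **Gaussian isoperimetry (Borell, 1975).** Let $\mathsf G$ be the standard normal distribution function. The $t$-neighborhood of a set of Gaussian measure at least $\alpha$ has measure at least $\mathsf G(\mathsf G^{-1}(\alpha)+t)$.
- **Gaussian concentration.** Under $\gamma$, a 1-Lipschitz function has variance at most 1. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
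- **Talagrand (1996).** $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

If $\pi\le Np$ and $p=T_\#\gamma$, then $\pi=T_\#\tilde\pi$ for the probability measure $\tilde\pi=(\frac{d\pi}{dp}\circ T)\gamma\le N\gamma$. For a $K$-generator $T$, Talagrand's inequality therefore gives
$$W_2(\pi,p)\le K\sqrt{2\log N}.\tag{2}$$

### B.1 Proof of Theorem 1

**Proof Sketch.** We assemble Algorithm 1 from three lemmas, proved in B.2–B.4.

**(1) Elementary Flows.** A Lipschitz shear costs only the logarithm of its constant.

**Lemma 5 (Flow Calculus).** Lengths add under composition. A product of $\ell$-flows on orthogonal subspaces is an $\ell$-flow. Moreover:

1. A rotation is a flow of length at most 4.
2. An increasing piecewise linear map of $\mathbb R$ with slopes in $[e^{-\ell},e^\ell]$ is an $\ell$-flow.
3. If $g$ is $\Lambda$-Lipschitz and $\Lambda\ge1$, the shear $(v,w)\mapsto(v,w+g(v))$ along an orthogonal decomposition is a $(1+2\log\Lambda)$-flow.

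**(2) Making Room.** A short flow moves most of the Gaussian mass very close to a proper subspace.

**Lemma 6 (Flattening).** There is an absolute integer $C_1\ge1$ with the following property. Let $B\ge8$, $1\le J\le B$ and $d\ge J+1$ be integers. There are an integer $r\in[\frac d{4(J+1)},\frac d2]$ and a $(C_1\log B)$-flow $E$ with $E(0)=0$ such that, writing $E(x)=(v,w)\in\mathbb R^{d-r}\times\mathbb R^r$,
$$\gamma\big\{x:\|w\|>C_1B^{1-J}\sqrt d\big\}\le C_1J/B .$$

**(3) Unpacking.** One coordinate can be expanded into many.

**Lemma 7 (Unpacking).** Let $G\ge2$ and $\delta,\eta\in(0,\frac12]$. Let $\mathcal S\subset[-1,1]$ be $\delta$-separated, and let $a:\mathcal S\to[-1,1]^G$. There is a flow $U$ on $\mathbb R^G$ of length $O(\log\frac G{\delta\eta})$ that changes each coordinate of every point by at most 2 and satisfies
$$\|U(e,0,\dots,0)-a(e)\|_\infty\le\eta\qquad(e\in\mathcal S).$$

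**Soft Rounding.** For $B\ge8$, call a real number *clean* if it is within $\frac12-\frac1B$ of an integer. Let $R$ map each clean number to that integer, and interpolate linearly elsewhere. Put $\sigma(x)=x-R(x)$. Both functions are $B/2$-Lipschitz, and $\sigma$ is 1-periodic with $|\sigma|\le\frac12$.

**Summary: Assembling the Flow.**

*Proof of Theorem 1.* Set
$$\eta=\varepsilon/5,\qquad j=1+\big\lfloor\sqrt{(\log K)/q}\big\rfloor,\qquad J=j+C_1+2 .$$
Both $Jq$ and $(\log K)/j$ are $O(\sqrt{q\log K}+q)$.

**Case $d\ge J+1$.** Take $E$ and $r$ from Lemma 6, with $B$ chosen below. Call the last $r$ coordinates the register. Split all $d$ coordinates into $r$ groups, of sizes between 2 and $4(J+1)$. Each group contains one register coordinate, which we list first.

*Encoding.* Let $A=\lceil8/\eta\rceil$ and $\tau\in[0,1]$. For a group of size $G$ and $y\in[-1,1]^G$, put
$$k_i=R(y_i/\eta+\tau),\qquad \operatorname{enc}(y)=\sum_{i=1}^GA^{-i}k_i .$$
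Here $|k_i|\le1/\eta+2\le A/4$. Thus $|\operatorname{enc}|\le\frac12$, and $\operatorname{enc}$ is $B$-Lipschitz.

Let $\mathcal S$ consist of the sums $\sum_iA^{-i}k_i$ with integers $|k_i|\le A/4$. Different digit strings give different multiples of $A^{-G}$, so we may define $a(e)_i=\operatorname{clip}(\eta(k_i-\tau))$. If all the numbers $y_i/\eta+\tau$ are clean, then $\|a(\operatorname{enc}(y))-y\|_\infty\le\eta/2$.

Let $\operatorname{Enc}:\mathcal A\to\mathbb R^r$ apply $\operatorname{enc}$ to every group. Let $U$ be the product of the flows from Lemma 7 with $\delta=A^{-G}$. Its length is at most $C_2Jq$, with $C_2$ absolute. Put $\Gamma=e^{C_2Jq}$ and
$$\Psi(x)=U\big(0,\operatorname{Enc}(T(x))\big).$$

The coordinates of $\Psi(x)-T(x)$ have size at most $3\eta/2$ in a group where all rounding is clean, and at most 4 otherwise. For uniform $\tau$, a given group fails to be clean with probability at most $2G/B\le16J/B$. We can therefore fix $\tau$ so that
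$$\mathbb E\|\Psi-T\|^2\le\big(\tfrac94\eta^2+256J/B\big)d.\tag{3}$$

*The flow.* Define
$$F(v)=\operatorname{Enc}\big(T(E^{-1}(v,0))\big),\qquad\Lambda=KB^{C_1+1},\qquad\mu=\frac{\eta}{\Gamma B^{C_1}} .$$
The map $F$ is $\Lambda$-Lipschitz. Let $f$ be the odd piecewise linear function with slope $\Lambda$ on $[-1/\Lambda,1/\Lambda]$ and slope $1/\Lambda$ elsewhere, applied coordinatewise. With $(v,w)=E(x)$, set
$$\Phi(x)=U\big(\mu v,\ f(w+F(v)/\Lambda)\big).$$
By Lemma 5, this is a flow of length
$$C_1\log B+1+\log\Lambda+\log(1/\mu)+C_2Jq=\log K+O(\log B+Jq).\tag{4}$$

*The error.* We have $f(F(v)/\Lambda)=F(v)$ and $\|F(v)-\operatorname{Enc}(T(x))\|\le\Lambda\|w\|$. Also, $f$ is $\Lambda$-Lipschitz, $U$ is $\Gamma$-Lipschitz, and $\|E(x)\|\le B^{C_1}\|x\|$. Hence
$$\|\Phi(x)-\Psi(x)\|\le\eta\|x\|+2\Gamma\Lambda\|w\|.\tag{5}$$
Let $B$ be the least integer satisfying
$$B^j\ge2C_1\Gamma K/\eta,\qquad B\ge10^4C_1J/\eta^4 .$$
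Then $\log B=O((\log K)/j+Jq)$, so (4) has the required size. Outside the exceptional event of Lemma 6, the right side of (5) is at most $\eta\|x\|+\eta\sqrt d$.

On the exceptional event we use $|f(y)|\le1+|y|/\Lambda$ and the displacement bound for $U$. These give $\|\Phi-\Psi\|\le2\|x\|+7\sqrt d$, which has $L^4(\gamma)$ norm at most $10\sqrt d$. By Hölder's inequality,
$$\|\Phi-\Psi\|_{L^2(\gamma)}\le2\eta\sqrt d+10(C_1J/B)^{1/4}\sqrt d\le3\eta\sqrt d .$$
By (3), $\|\Psi-T\|_{L^2(\gamma)}\le2\eta\sqrt d$. This proves both conclusions when $d\ge J+1$.

**Case $d\le J$.** We approximate an arbitrary law on $\mathcal A$ by a flow of length $O(dq)=O(Jq)$.

Round the law to a grid of $n\le(3/\eta)^d$ atoms $a_1,\dots,a_n$, at cost $\eta\sqrt d$. If $d\ge2$, put $e_i=i/(n+1)$ and use Lemma 7 with $a(e_i)=a_i$. If $d=1$, put $e_i=a_i$ and let $U$ be the identity. In either case, $U$ has length $O(dq)$ and is $\Gamma$-Lipschitz with $1\le\Gamma=e^{O(dq)}$.

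Let $f_0$ be the nondecreasing step function that sends a standard normal variable to $e_i$ with the probability assigned to $a_i$. Let $f_1$ be its moving average over windows of width $\mu=\eta^2/(4\Gamma^2n)$. Then $f_1$ is nondecreasing and $2/\mu$-Lipschitz, and it equals $f_0$ outside a set of Lebesgue measure at most $n\mu$.

By Lemma 5, $x\mapsto\mu x+(f_1(x_1),0,\dots,0)$ is a $\log(3/\mu)$-flow. Let $\Phi$ be this map followed by $U$. Its $L^2(\gamma)$ distance from $U(f_0(x_1),0,\dots,0)$ is at most
$$\Gamma\mu\sqrt d+2\Gamma\sqrt{n\mu}\le2\eta\sqrt d .$$
The total Wasserstein error is at most $4\eta\sqrt d$, and the length is $O(dq)$. ∎

### B.2 Proof of Lemma 5

To compose flows, divide $[0,1]$ in proportion to their lengths and rescale time. For a product, run the fields simultaneously. A rotation is the exponential of a skew-symmetric matrix whose norm is the largest rotation angle, which is less than 4.

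For part 2, put $f_t(x)=tf(0)+\int_0^xf'(y)^t\,dy$. Then $f_0$ is the identity, $f_1=f$, and
$$|\partial_tf_t(x)-\partial_tf_t(x')|\le\ell\,|f_t(x)-f_t(x')| .$$
Thus $\partial_tf_t\circ f_t^{-1}$ is the required field.

For part 3, divide $w$ by $\Lambda$, run the 1-Lipschitz field $(0,g(v)/\Lambda)$, and multiply $w$ by $\Lambda$. ∎

### B.3 Proof of Lemma 6

**Proof Sketch.** There are two stages:

1. Erase one coordinate in most blocks by copying its digits.
2. Convert the resulting sparsity into closeness to a fixed subspace.

*Proof.* Form $n=\lfloor d/(J+1)\rfloor$ blocks $(y_1,\dots,y_J,u)$, leaving any remaining coordinates unchanged. Put $\lambda_i=B^{1-i}$ and $\theta=1/(2B)$. Call a block *good* if $|u|\le B/4$ and all the numbers $y_i/\lambda_i$ and $u/\lambda_i$ are clean.

The normal density $\varphi$ is unimodal, so $\sum_{k\in\mathbb Z}\varphi(x+k\lambda)\le1/\lambda+\varphi(0)$. For $\lambda\le1$, a standard normal variable divided by $\lambda$ therefore fails to be clean with probability at most $3/B$. Adding $\Pr(|u|>B/4)\le2/B$, a block is bad with probability at most $8J/B$.

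Put $u_0=0$ and $u_i=\lambda_iR(u/\lambda_i)$. Apply the following maps to each block, in order:

1. Replace $y_i$ by $\lambda_i\big(R(y_i/\lambda_i)+\theta\sigma(y_i/\lambda_i)\big)$.
2. Add $\theta(u_i-u_{i-1})$ to the $i$th coordinate, and call the result $y_i'$.
3. Subtract $\sum_i\lambda_iR\big(\sigma(y_i'/\lambda_i)/\theta\big)$ from $u$.

The first map has slopes in $[\theta,B/2]$. The other two are shears with constants at most $\sqrt J$ and $\sqrt JB^3$. By Lemma 5, the combined map has length $O(\log B)$. It fixes the origin.

In a good block, $D_i=(u_i-u_{i-1})/\lambda_i$ is an integer with $|D_i|\le(B+1)/2$, and
$$y_i'/\lambda_i=R(y_i/\lambda_i)+\theta\big(\sigma(y_i/\lambda_i)+D_i\big).$$
The first term is an integer, and the second has size at most $3/8$. So $\sigma(y_i'/\lambda_i)/\theta=\sigma(y_i/\lambda_i)+D_i$. This number is clean and rounds to $D_i$. The third map therefore replaces $u$ by $u-u_J$, which has size at most $\lambda_J/2$.

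Let $Z\subset\mathbb R^d$ be the set of vectors with at most $c_0^2n/8$ nonzero $u$-coordinates. By Markov's inequality, the transformed Gaussian lies within $\lambda_J\sqrt d$ of $Z$, except with probability at most $64J/(c_0^2B)$.

Take a Kashin subspace $W$ inside the span of the $n$ $u$-coordinates. Its dimension $r=\lceil n/2\rceil$ lies in the required range. Let $w\in W$, and let $S$ contain at most $c_0^2n/4$ of these coordinates. Then
$$c_0\sqrt n\,\|w\|\le\|w\|_1\le\tfrac12c_0\sqrt n\,\|w\|+\sqrt n\,\|w_{S^c}\|,$$
so $\|w\|\le(2/c_0)\|w_{S^c}\|$.

For $z,z'\in Z$, write $z-z'=v+w$ with $v\in W^\perp$ and $w\in W$. On the $u$-coordinates where both $z$ and $z'$ vanish, $w=-v$. Hence $\|w\|\le(2/c_0)\|v\|$. Thus $Z$ is the graph of a $(2/c_0)$-Lipschitz map from a subset of $W^\perp$ to $W$. Extend it to $g:W^\perp\to W$ by Kirszbraun's theorem. Since $0\in Z$, we have $g(0)=0$.

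The shear $(v,w)\mapsto(v,w-g(v))$ has bounded length and sends $Z$ into $W^\perp$. Follow it by a rotation that takes $W$ to the span of the last $r$ coordinates. The composition of all these maps is $E$. ∎

### B.4 Proof of Lemma 7

Since $|\mathcal S|\le3/\delta$, we can greedily choose distinct multiples $b(e)$ of $\eta\delta/3$ with $|b(e)-a_2(e)|\le\eta$. We apply two shears.

The first reads coordinate 1. At the value $e\in\mathcal S$, it adds $(b(e),a_3(e),\dots,a_G(e))$ to the other coordinates. The second reads coordinate 2. At the value $b(e)$, it adds $a_1(e)-e$ to coordinate 1.

Extend both functions by linear interpolation, and by constants beyond the extreme points. Their entries have size at most 2, and their Lipschitz constants are at most $3\sqrt G/\delta$ and $12/(\eta\delta)$. Lemma 5 bounds the length. ∎

### B.5 Proof of Theorem 2

**Proof Sketch.** Very large and very small dimensions are handled directly. In the remaining range we:

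1. restrict the noise to finitely many radii;
2. smooth the selection rule;
3. implement it by a randomized race;
4. fix the randomness separately on well-separated cells;
5. extend the resulting map from a set on which it is Lipschitz.

**Lemma 8 (Separated Cells).** Let $\rho>0$ and $\eta\in(0,1)$. There are finitely many Borel sets in $\mathbb R^k$, each contained in a ball of radius $\rho$, that are pairwise at distance at least $\eta\rho/(4k)$ and cover Gaussian mass at least $1-\eta$.

*Proof.* Put $\delta=\eta\rho/(4k)$, and fix a ball of mass at least $1-\eta/4$. Draw centers $c_1,c_2,\dots$ independently and uniformly from its $2\rho$-neighborhood. Cell $i$ consists of the points within $\rho$ of $c_i$ and farther than $\rho+\delta$ from every earlier center. The cells are $\delta$-separated.

A point of the fixed ball is covered when the first center within $\rho+\delta$ of it is also within $\rho$. This has probability $(1+\delta/\rho)^{-k}\ge1-\eta/4$. So some realization covers mass at least $1-\eta/2$, and finitely many of its cells suffice. ∎

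**Lemma 9 (Smooth Reweighting).** Let $\pi\le Np$ be probability measures on $\mathcal A$, and let $\lambda>0$. There is a probability density $f$ with respect to $p$ such that $\log f$ is $(1/\lambda)$-Lipschitz on $\mathcal A$ and $W_1(\pi,fp)\le\lambda\log N$.

*Proof.* Maximize
$$\int\phi\,d\pi-\lambda\log\int e^{\phi/\lambda}dp$$
over 1-Lipschitz functions on $\mathcal A$. The objective is unchanged by adding constants, so a maximizer exists by Arzelà–Ascoli. Normalize it so that $f=e^{\phi/\lambda}$ has $p$-mean 1. Differentiating toward any 1-Lipschitz $\psi$ gives
$$\int\psi\,d(\pi-fp)\le\int\phi\,d\pi-\lambda\int f\log f\,dp .$$
The last integral is nonnegative. By Jensen's inequality, $\int\phi\,d\pi\le\lambda\log\int f\,d\pi\le\lambda\log N$. Take the supremum over $\psi$. ∎

*Proof of Theorem 2.* Put $n=\log(eN)$ and $\eta=c\varepsilon^2$, with $c$ sufficiently small. For laws on $\mathcal A$, we have $W_2^2\le2\sqrt d\,W_1$ and $W_1\le2\sqrt d\,\mathrm{TV}$. It therefore suffices to obtain $W_1$ error $O(\eta\sqrt d)$ with Lipschitz constant $O(Kn/\eta^4)$.

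Let $t=K^2n/(\eta d)$. If $t<1$, then (2) shows that $T'=T$ satisfies the theorem. Assume $t\ge1$, and set
$$r=\lceil C_3(n/\eta+\log t)\rceil$$
for a large absolute constant $C_3$. Since $\log t\le t$,
$$\sqrt{dr}=O(Kn/\eta).\tag{6}$$

**Case $d<2r$.** Round $\pi$ to at most $(3/\eta)^d$ atoms, at cost $\eta\sqrt d$. Apply Lemma 8 in $\mathbb R^d$ with $\rho=\eta^2\sqrt d/5$. By the formula for the volume of a ball, every cell has Gaussian mass at most $(e\rho^2/d)^{d/2}\le(\eta^2/3)^d$.

Assign cells to the first atom until its probability is reached, then to the second, and so on. The total overshoot is at most $(3/\eta)^d(\eta^2/3)^d\le\eta$. On the union of the cells, this assignment is $(40d/\eta^3)$-Lipschitz. Extend it by Kirszbraun's theorem and clip. The output is within total variation $2\eta$ of the rounded law. Since $d\le\sqrt{2dr}$, equation (6) gives the required Lipschitz constant.

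**Case $d\ge2r$.**

*Step 1: Finitely many radii.* Let $w=3\sqrt{n/\eta}$, which is at most $\sqrt d/2$ when $C_3\ge18$. Gaussian concentration and $|\mathbb E\|x\|-\sqrt d|\le1$ give
$$\gamma\big\{\big|\|x\|-\sqrt d\big|>w\big\}\le2e^{-2n/\eta}\le\eta/N.\tag{7}$$
Choose an $(\eta\sqrt d/K)$-net of $[\sqrt d-w,\sqrt d+w]$ with $H\le8\sqrt t/\eta$ points. Let $P$ keep the direction of $x$ and replace its norm by the nearest net point. Put
$$\bar\gamma=P_\#\gamma,\qquad\bar p=T_\#\bar\gamma,\qquad\bar\pi=(T\circ P)_\#\tilde\pi,$$
where $\tilde\pi\le N\gamma$ is the lift used in (2). Then $\bar\pi\le N\bar p$, and (7) gives $W_1(\pi,\bar\pi)\le3\eta\sqrt d$.

*Step 2: Smoothing.* Apply Lemma 9 to $(\bar\pi,\bar p)$ with $\lambda=\eta\sqrt d/n$. It gives $W_1(\bar\pi,f\bar p)\le\eta\sqrt d$. Since $f$ has mean 1 and $\mathcal A$ has diameter $2\sqrt d$, we have $f\le F:=e^{2n/\eta}$.

*Step 3: A randomized race.* Let $M=\lceil F/\eta\rceil$. A *seed* $\omega$ consists of the following independent variables, for $i\le M$:

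- a Haar orthogonal matrix $O_i$;
- a radius $\rho_i$ with the radial law of $\bar\gamma$;
- a standard exponential variable $E_i$.

For $z\ne0$, candidate $i$ is $Z_i(z)=\rho_iO_iz/\|z\|$. Its score is $\log f_i-\log E_i$, where $f_i=f(T(Z_i(z)))$. Let $S_\omega(z)$ be the first candidate with the highest score.

For fixed $z$, the candidates are independent with law $\bar\gamma$. Thus the law $\nu$ of $S_\omega(z)$ does not depend on $z$. Given the candidates, $i$ wins by a margin of at least $g\ge0$ with probability
$$\frac{f_i}{f_i+e^g\sum_{l\ne i}f_l}.$$
Summing over $i$ with $g=\eta$ shows that the winning margin is at least $\eta$ with probability at least $e^{-\eta}\ge1-\eta$. Taking $g=0$ and applying Jensen's inequality gives
$$\frac{d\nu}{d\bar\gamma}\ge\frac{M}{F+M}\,f\circ T\ge(1-\eta)\,f\circ T .$$
Hence $\mathrm{TV}(T_\#\nu,f\bar p)\le\eta$.

Let $\upsilon$ be the average of the uniform measures on the $H$ spheres with radii in the net. Under $z\sim\gamma$, each candidate is uniform on one of these spheres. So for every fixed seed,
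$$(S_\omega)_\#\gamma\le MH\,\upsilon.\tag{8}$$

*Step 4: Fixing the seeds.* View the first $2r$ coordinates as complex numbers $y_1,\dots,y_r$. Let $D$ replace each $y_i$ by $y_i^2/|y_i|$, with $0\mapsto0$, and leave the other coordinates unchanged. This map is 2-Lipschitz and preserves both norms and $\gamma$. It is invariant under the $2^r$ sign changes $y_i\mapsto\pm y_i$.

Apply Lemma 8 to these $2r$ coordinates with $\rho=\sqrt{r/8}$, and regard the cells as cylinders in $\mathbb R^d$. Remove the points at which fewer than $r/2$ indices satisfy $|y_i|\ge1$. Since $\Pr(|y_i|\ge1)=e^{-1/2}>0.6$, Hoeffding's inequality bounds the removed mass by $e^{-r/50}\le\eta$. Call the remaining cells $V_k$.

Suppose that two points of one cell differ by sign changes. Their squared distance in the first $2r$ coordinates is at most $r/2$. They therefore differ at no more than $r/8$ of the indices with $|y_i|\ge1$. There are at least $r/2$ such indices. By Hoeffding's inequality, a cell contains at most an $e^{-r/16}$ fraction of the sign changes of any point. Averaging over sign changes gives
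$$D_\#(\gamma|_{V_k})\le e^{-r/16}\gamma.\tag{9}$$

Give each cell an independent seed $\omega_k$, and define $S(x)=S_{\omega_k}(Dx)$ on $V_k$. Let $g_k$ be a jointly measurable version of the density of $S_\#(\gamma|_{V_k})$ with respect to $\upsilon$. These random densities are independent, and $\mathbb Eg_k=\gamma(V_k)\,d\nu/d\upsilon$. By (8), (9) and the choice of $C_3$,
$$0\le g_k\le MHe^{-r/16}\le\eta^2 .$$
Consequently,
$$\mathbb E\Big\|\sum_k(g_k-\mathbb Eg_k)\Big\|_{L^1(\upsilon)}\le\Big(\sum_k\int\mathbb Eg_k^2\,d\upsilon\Big)^{1/2}\le\eta.\tag{10}$$

Let $X$ consist of the points $x\in\bigcup_kV_k$ such that $\|x\|\ge\sqrt d/2$ and the race at $Dx$ has margin at least $\eta$. Then $\mathbb E\gamma(X^c)\le4\eta$. Fix the seeds so that $\gamma(X^c)$ and the $L^1$ norm in (10) sum to at most $5\eta$. Any measurable $T':\mathbb R^d\to\mathcal A$ that equals $T\circ S$ on $X$ now satisfies $\mathrm{TV}(T'_\#\gamma,T_\#\nu)=O(\eta)$. By Steps 1–3, $W_1(T'_\#\gamma,\pi)=O(\eta\sqrt d)$.

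*Step 5: The Lipschitz constant.* On $\{\|x\|\ge\sqrt d/2\}$, each map $x\mapsto Z_i(Dx)$ is 6-Lipschitz, so each score is $(6K/\lambda)$-Lipschitz. For $x,x'\in X$, consider the ratio $\|T(S(x))-T(S(x'))\|/\|x-x'\|$. Its numerator is at most $2\sqrt d$.

- If the cell and the winner are the same, the ratio is at most $6K$.
- If the cell is the same and the winners differ, the difference of their two scores changes by at least $2\eta$. So $\|x-x'\|\ge\eta\lambda/(6K)$, and the ratio is at most $12Kn/\eta^2$.
- If the cells differ, then $\|x-x'\|\ge\eta/(24\sqrt r)$. By (6), the ratio is $O(Kn/\eta^2)$.

Extend $T\circ S$ from $X$ by Kirszbraun's theorem, and clip. ∎

### B.6 Proof of Theorem 4

**Proof Sketch.** We use the sequential capacity to repeat Gaussian coordinates, and the verifier to select codewords. Variance bounds give (b), and isoperimetry gives (a).

*The example.* Put $K=(1+L/m)^m$ and $K'=(1+L'/m')^{m'}$. Let $b=\lfloor K^2\rfloor$ if $K\ge100$, and $b=1$ otherwise. In both cases, $K/100\le\sqrt b\le K$.

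For an integer $r$, split $d=rb$ coordinates into $r$ blocks of size $b$. Let $P$ be the orthogonal projection onto the vectors that are constant on blocks. The map
$$x\mapsto\sqrt b\,Px+b^{-1/2}(I-P)x$$
is a $(\log\sqrt b)$-flow. By (1), its clipped output law $p$ is an $(m,L,1)$-policy.

The first summand repeats independent standard normal variables $\xi_1,\dots,\xi_r$, one per block. The second is independent of the first and has mean square norm at most $10^{-4}d$. It vanishes when $b=1$.

*Part (b).* Take $r=\lceil1+\log N'\rceil$. For a law $\mu$, put
$$\operatorname{sd}(\mu)=\big(\mathbb E_{a\sim\mu}\|Pa-\mathbb EPa\|^2\big)^{1/2}.$$
This functional is 1-Lipschitz in $W_2$. Since $\mathbb E\operatorname{clip}(\xi_1)^2\ge\Pr(|\xi_1|\ge1)>0.56^2$, we have $\operatorname{sd}(p)\ge(0.56-0.01)\sqrt d\ge\sqrt d/2$.

The image of a $K'$-generator has $\operatorname{sd}\le K'\sqrt r$, by the variance bound in each of $r$ orthonormal directions. By (2), an $(m',L',N')$-policy therefore has
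$$\operatorname{sd}\le K'\big(\sqrt r+\sqrt{2\log N'}\big)\le3K'\sqrt r .$$
If it is within $\sqrt d/32$ of $p$, then $K'\ge\sqrt b/7\ge K/700$.

*Part (a).* If $N$ is below an absolute constant, use a constant verifier and part (b) with $N'=1$. Otherwise, take $r=\lfloor\log_7(N/2)\rfloor$.

Greedy selection and Hoeffding's inequality give a code in $\{\pm1\}^r$ with Hamming distance at least $r/4$ and at least $e^{r/8}$ words. Repeating each coordinate $b$ times gives a set $\mathcal C\subset\mathcal A$ whose points are at least $\sqrt d$ apart. Use the 1-Lipschitz verifier
$$Q(a)=-\big(\operatorname{dist}(a,\mathcal C)-\sqrt d/8\big)_+ .$$

The law $p$ is invariant under sign changes of blocks. So the balls of radius $\sqrt d/8$ around the codewords all have the same $p$-mass. This mass is at least $7^{-r}/2$, because $\Pr(\xi_1\ge1)>1/7$ and the second summand has norm at most $\sqrt d/8$ with probability at least $1/2$. Since $N\ge2\cdot7^r$, the best-of-$N$ law $\pi$ gives each ball mass at least $\alpha=1/(2|\mathcal C|)$.

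Suppose that a $K'$-generator $T'$ has $W_2(T'_\#\gamma,\pi)\le\sqrt d/32$. For $u\in\mathcal C$, put
$$A_u=\{x:\|T'(x)-u\|\le\sqrt d/4\},\qquad\alpha_u=\min\{\gamma(A_u),\alpha\}.$$
Under an optimal coupling, the displacement exceeds $\sqrt d/8$ with probability at most $1/16$. Hence $\sum_u\alpha_u\ge7/16$.

The sets $A_u$ are at least $\sqrt d/(2K')$ apart, so their neighborhoods of radius $t=\sqrt d/(5K')$ are disjoint. Write $\alpha=\mathsf G(-s)$. Isoperimetry and the log-concavity of $\mathsf G$ give
$$1\ge\sum_u\alpha_u\,\frac{\mathsf G(-s+t)}{\mathsf G(-s)},\qquad\text{so}\qquad\frac{\mathsf G(-s+t)}{\mathsf G(-s)}\le\frac{16}7<e .$$

Since $\alpha\le e^{-r/8}$ and $r$ is large, $s\ge\max\{2,c\sqrt r\}$. For $x<0$ we have $(\log\mathsf G)'(x)\ge|x|$. If $t\ge2/s$, the logarithm of the last ratio would be at least $(2/s)(s/2)=1$, a contradiction. Thus
$$K'>\frac{s\sqrt d}{10}\ge c\,r\sqrt b\ge c\,K\log(eN),$$
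where $c$ decreases from one inequality to the next. Taking logarithms proves (a).

*Part (c).* For independent $x,x'\sim\gamma$,
$$\varepsilon^2d\ge\mathbb E\|\Phi(x)\|^2\ge\tfrac12\mathbb E\|\Phi(x)-\Phi(x')\|^2\ge e^{-2\ell}d .$$
Hence $\ell\ge q$. ∎
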